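# Clipped Speedy Q-Learning for MDPs and Zero-Sum Games, with a Matching Black-Box Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a discounted MDP with $n$ state-action pairs, rewards in $[-1,1]$ and horizon $\beta=1/(1-\gamma)$. Speedy Q-learning estimates its optimal action-value function to accuracy $\epsilon$, with probability $1-\delta$, in $O(\beta^4\epsilon^{-2}\log(2n/\delta))$ synchronous rounds. We show that a clipped and restarted variant, which keeps three tables, needs only
$$O\Big(\frac{\beta^3}{\epsilon^2}\log\frac{2n}{\delta}+\frac{\beta^{5/2}}{\epsilon}\log 2n\Big)$$
rounds. For $\epsilon\le\sqrt\beta$ this is the model-based rate, with no extra logarithmic factor. The bound remains true when the maximum over actions is replaced by any monotone operator that commutes with increasing affine maps, so it covers turn-based and simultaneous-move zero-sum games. Over this class of operators, we prove that both terms are necessary for algorithms that only evaluate the operators as black boxes. The lower bound assumes that $\beta$ is large, $\epsilon/\beta$ is small, $\delta\le1/2$, and $n$ exceeds a fixed polynomial in $\beta$ and the number of evaluations per round.

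## 1 Introduction

Speedy Q-learning (SQL), due to Azar, Munos, Ghavamzadeh and Kappen [1], is a model-free method for estimating the optimal action-value function $Q^*$ of a Markov decision process (MDP). Each round draws one next state for every state-action pair and applies the sampled Bellman operator to two successive iterates. The main theorem of [1] bounds the error after $T$ rounds by $O(\beta^2\sqrt{\log(2n/\delta)/T})$.

For MDPs, later work has replaced $\beta^2$ by the optimal $\beta^{3/2}$. Model-based estimation does so up to a constant factor [2, 7], and model-free methods do so up to logarithmic factors [3–6]. The argument of [1], however, uses little about the maximum over actions beyond its being non-expansive. This suggests asking for the right rate with other operators as well, such as the value of a matrix game. The best model-free bound for discounted games that we know of is for turn-based games, and it requires at least order $\beta^3$ samples per pair at every accuracy [8].

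This paper introduces *clipped speedy Q-learning* (CSQL). For a class of operators that includes MDPs and zero-sum Markov games, we prove the error bound
$$O\left(\sqrt{\frac{\beta^3\log(2n/\delta)}{T}}+\frac{\beta^{5/2}\log 2n}{T}\right).$$
Whenever the bound of [1] is nontrivial, this is smaller by a factor of order $\sqrt\beta$. At constant relative accuracy it lowers the horizon dependence for games from $\beta^3$ to $\beta^{3/2}$. A short additional run returns near-optimal stationary strategies. We also show that, in the regime stated in the abstract, no black-box algorithm improves either term over this class of operators. The lower bound for the second term does not concern ordinary MDPs, where the bound of [6] can be better than ours at coarse accuracy.

Several ingredients are known. Our estimator averages the terms $k\mathcal T_kQ_k-(k-1)\mathcal T_kQ_{k-1}$ of [1], and is a form of recursive variance reduction [11, 12]. Combining such an estimator with truncated steps is an idea of Jin, Karmarkar, Sidford and Wang [5]. We add a restart rule that limits each run to a distance of $\sqrt\beta$, a comparison argument that needs no convexity, and the lower-bound construction.

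Section 2 fixes the setting. Section 3 gives the algorithm, states the results and compares them with earlier work. Section 4 contains the proofs, and Section 5 lists open questions.

## 2 Preliminaries

We write $\|\cdot\|$ for the supremum norm. Inequalities between vectors, and scalar functions of vectors, are understood coordinatewise.

Following the generalized MDPs of Littman and Szepesvári [10], a problem consists of a set of states $X$, a set of decisions $Z$, known rewards $r\in\mathbb R^Z$, distributions $P(\cdot|z)$ on $X$, a discount factor $\gamma\in(0,1)$, and an operator $\mathcal M:\mathbb R^Z\to\mathbb R^X$. We put $\beta=1/(1-\gamma)$.

**Assumption 1 (Regularity).** The sets $X$ and $Z$ are finite, $|Z|=n$, and $\|r\|\le1$. Moreover:

- $Q\le Q'$ implies $\mathcal MQ\le\mathcal MQ'$;
- $\mathcal M(aQ+b)=a\mathcal MQ+b$ for all scalars $a>0$ and $b$.

For rewards bounded by $R_{\max}$, all errors below are multiplied by $R_{\max}$. Assumption 1 gives $\mathcal M0=0$ and $\|\mathcal MQ-\mathcal MQ'\|\le\|Q-Q'\|$. Hence the Bellman operator $\mathcal TQ=r+\gamma P\mathcal MQ$ has a unique fixed point $Q^*$. Both $Q^*$ and $V^*=\mathcal MQ^*$ have norm at most $\beta$.

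In an MDP, $Z$ is the set of state-action pairs and $\mathcal MQ(x)=\max_aQ(x,a)$. In a *zero-sum Markov game*, $Z$ is the set of triples $(x,a,b)$ and
$$\mathcal MQ(x)=\max_{\pi(\cdot|x)}\ \min_b\sum_a\pi(a|x)Q(x,a,b).$$
Action sets may depend on the state, so MDPs and turn-based games are special cases. Fixing a stationary strategy $\pi$ in this formula gives an operator $\mathcal M^\pi$ that also satisfies Assumption 1. Let $Q^\pi$ be the corresponding fixed point. Then $V^\pi=\mathcal M^\pi Q^\pi$ is the return of $\pi$ against a best response.

In round $k$, a fresh state $y_k(z)\sim P(\cdot|z)$ is drawn independently for each $z$. The sampled Bellman operator is $\mathcal T_kQ(z)=r(z)+\gamma\mathcal MQ(y_k(z))$.

## 3 Clipped Speedy Q-Learning

### 3.1 Clipped Speedy Q-Learning Algorithm

In SQL, one table is both the iterate and the running estimate of its Bellman image. CSQL separates these roles. The table $G_k$ estimates $\mathcal TQ_k$, and $Q_k$ moves towards $G_k$ at bounded speed. Let $\mathrm{clip}_s$ denote coordinatewise projection onto $[-s,s]$.

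**Algorithm 1: Synchronous CSQL**

*Subroutine* $\mathrm{Block}(Q,N,s)$:

1. Set $Q_0=Q_1=Q$ and $G_0=0$.
2. For $k=1,\dots,2N$, draw a fresh round and set
$$G_k=\mathcal T_kQ_k+\Big(1-\frac1k\Big)\big(G_{k-1}-\mathcal T_kQ_{k-1}\big),\tag{1}$$
$$Q_{k+1}=\begin{cases}Q_k,&k\le N,\\ Q_k+\mathrm{clip}_s(G_k-Q_k),&k>N.\end{cases}\tag{2}$$
3. Return $Q_{2N+1}$.

*Main loop*, with inputs $\epsilon\in(0,\beta]$ and $\delta\in(0,1)$:

1. Set $Q=0$ and $I=\lceil\log_2(\beta/\epsilon)\rceil$.
2. For each phase $i=0,\dots,I-1$, put $D=2^{-i}\beta$, $\delta_i=2^{i-I}\delta$ and
$$B=\Big\lceil\frac{D}{\sqrt\beta}\Big\rceil,\quad \lambda=\frac{D}{70\beta},\quad \ell=\log(512n)+\frac8B\log\frac1{\delta_i},\quad N=\Big\lceil\frac{\beta\ell}{\lambda^2}\Big\rceil,\quad s=\frac{D}{BN}.\tag{3}$$
Then repeat $Q\leftarrow\mathrm{Block}(Q,N,s)$ a total of $B$ times.
3. Return $\widehat Q=Q$.

Each round evaluates $\mathcal T_k$ twice, as SQL does. Apart from these evaluations, it uses $O(n)$ operations and three tables of size $n$.

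A block moves each coordinate by at most $Ns\le\sqrt\beta$. The reason for this scale is that a one-step variance of order $\beta$ can be tolerated without changing the minimax rate. Moving by $\sqrt\beta$ adds a variance of just that order to the terms averaged in (1).

### 3.2 Main Theoretical Results

Throughout, $C$ denotes an absolute constant.

**Theorem 1.** *Let Assumption 1 hold, and let $\epsilon\in(0,\beta]$ and $\delta\in(0,1)$. CSQL stops after at most*
$$C\Big(\frac{\beta^3}{\epsilon^2}\log\frac{2n}\delta+\frac{\beta^{5/2}}{\epsilon}\log2n\Big)\tag{4}$$
*rounds, and $\|Q^*-\widehat Q\|\le\epsilon$ with probability at least $1-\delta$.*

Solving (4) for $\epsilon$, and returning $0$ if the solution exceeds $\beta$, gives a statement in the form used in [1].

**Corollary 1.** *Under Assumption 1, for any budget $T\ge1$ and $\delta\in(0,1)$, CSQL can be run within $T$ rounds so that, with probability at least $1-\delta$,*
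$$\|Q^*-\widehat Q\|\le C\left(\sqrt{\frac{\beta^3\log(2n/\delta)}T}+\frac{\beta^{5/2}\log2n}{T}\right).$$

Acting greedily with respect to an estimate can multiply its error by $\beta$. One extra phase avoids this loss.

**Theorem 2.** *Consider a zero-sum Markov game satisfying Assumption 1, and let $\epsilon\in(0,\beta/2]$ and $\delta\in(0,1)$. CSQL followed by one extra phase uses at most*
$$C\Big(\frac{\beta^3}{\epsilon^2}+\frac{\beta^{5/2}}\epsilon\Big)\log\frac{2n\lceil\epsilon/\sqrt\beta\rceil}{\delta}$$
*rounds. With probability at least $1-\delta$, it returns a stationary strategy $\pi$ with $V^\pi\ge V^*-\epsilon$.*

Exchanging the players gives the same result for the minimizer.

For the lower bound, a *black-box algorithm with $q$ queries per round* knows $X$, $Z$, $r$ and $\gamma$. In round $k$ it adaptively submits up to $q$ vectors $Q$, and receives $\mathcal T_kQ$ and $\mathcal MQ$ for each. It has no other access to $P$, $\mathcal M$ or the sampled states. It may be randomized, and its memory and computation are unrestricted. Q-learning, SQL, variance-reduced Q-learning [4] and CSQL are of this kind, with $q\le2$.

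**Theorem 3.** *There are absolute constants $c_0,\beta_0>0$ with the following property. Let $\beta\ge\beta_0$, $0<\epsilon\le\beta/5000$, $0<\delta\le1/2$, $q\ge1$ and $n\ge(q\beta)^{25}$. Suppose that a black-box algorithm with $q$ queries per round runs for $T$ rounds and estimates $Q^*$ to accuracy $\epsilon$, with probability at least $1-\delta$, on every problem with $n$ decisions that satisfies Assumption 1. Then*
$$T\ge c_0\Big(\frac{\beta^3}{\epsilon^2}\log\frac{2n}\delta+\frac{\beta^{5/2}}{\epsilon}\log2n\Big).$$

In this regime, Theorems 1 and 3 agree up to a constant factor in all of $\beta$, $\epsilon$, $n$ and $\delta$.

### 3.3 Relation to Existing Results

Table 1 lists the number of samples per decision. There $L=\log(2n/\delta)$, and $\tilde O$ hides logarithmic factors. A guarantee proved only for small $\epsilon$ is extended to larger $\epsilon$ by running the method at the end of its range.

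**Table 1.** Sample and space complexity.

| Method | Problems | Samples per decision | Space |
|---|---|---|---|
| SQL [1] | MDPs | $O(\beta^4L/\epsilon^2)$ | $O(n)$ |
| Variance reduction [3, 4] | MDPs | $\tilde O(\beta^3/\epsilon^2+\beta^3)$ | $O(n)$ |
| Truncated iteration [5] | MDPs | $\tilde O(\beta^3/\epsilon^2+\beta^2)$ | $O(n)$ |
| Dyadic iteration [6] | MDPs | $\tilde O(\beta^3/\epsilon^2)$ | $O(n\log2\beta)$ |
| Plug-in [7] | MDPs | $O(\beta^3L/\epsilon^2)$ | empirical model |
| Variance reduction [8] | turn-based games | $\tilde O(\beta^3/\epsilon^2+\beta^3)$ | $O(n)$ |
| Plug-in [9] | Markov games | $\tilde O(\beta^3/\epsilon^2+\beta^2)$ | empirical model |
| CSQL | Assumption 1 | $O(\beta^3L/\epsilon^2+\beta^{5/2}\log(2n)/\epsilon)$ | $O(n)$ |

#### 3.3.1 A Comparison with the Rates for MDPs

For $\epsilon\le\sqrt\beta$, the first term of (4) dominates. In that range, Theorems 1 and 2 attain the model-based bound of Zurek and Chen [7] in linear space, and they remove the extra logarithmic factors of [3–6]. For larger $\epsilon$, CSQL replaces the $\beta^2$ term of [5] by the smaller $\beta^{5/2}/\epsilon$.

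When $\epsilon$ is much larger than $\sqrt\beta$ and the confidence level is moderate, the bound of Chen, Lu and Zhang [6] for MDPs is better than (4).

#### 3.3.2 CSQL vs. Methods for Games

Sidford, Wang, Yang and Ye [8] obtain the $\beta^3/\epsilon^2$ rate for turn-based games when $\epsilon\le1$, up to logarithmic factors. Theorems 1 and 2 extend the range to $\epsilon\le\sqrt\beta$, remove those factors and allow simultaneous moves. Zhang, Kakade, Başar and Yang [9] treat simultaneous moves in this range, but they store an empirical model.

The variance bound in [6] relies on iterates that satisfy an upper Bellman inequality for every action, which is not available at a minimizer's states. Theorem 3 shows that their rate cannot be attained under Assumption 1 by a black-box algorithm. Its hard instances use an unknown max–min operator that reads coordinates shared between states. The theorem makes no claim about the second term for learners that know $\mathcal M$ or record the sampled states.

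## 4 Analysis

For $V\in\mathbb R^X$, let $\mathrm{Var}(V)(z)$ be the variance of $V(y)$ under $y\sim P(\cdot|z)$. Fix $\lambda\in(0,1/70]$ and define
$$F^\pm V=r+\gamma PV\pm\frac{2\lambda\gamma^2}{\beta}\mathrm{Var}(V),\qquad \psi(t)=\frac{\beta^2-t^2}{\beta},\qquad\phi^\pm(t)=t\pm4\lambda\psi(t).$$
Each $\phi^\pm$ is an increasing map of $[-\beta,\beta]$ onto itself and moves points by at most $4\lambda\beta$. We measure the error of $Q$ from above and below by
$$c^+(Q)=\max_z\big(Q-\phi^+(Q^*)\big)(z),\qquad c^-(Q)=\max_z\big(\phi^-(Q^*)-Q\big)(z).$$
These satisfy
$$\max_\pm c^\pm(Q)\le\|Q-Q^*\|\le\max_\pm c^\pm(Q)+4\lambda\beta.\tag{5}$$

The proof of Theorem 1 has three steps. (i) Lemma 1 shows that $F^\pm\mathcal M$ contracts $c^\pm$, despite the variance term. (ii) Lemma 2 places $G_k$ between $F^-\mathcal MQ_k$ and $F^+\mathcal MQ_k$, up to $O(\lambda)$. (iii) Lemma 3 deduces that a phase halves the error. The proofs of Theorems 2 and 3 follow afterwards.

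The first lemma plays the role of the total-variance argument of [2], but it involves no policy.

**Lemma 1 (Comparison).** *Let Assumption 1 hold.*

*(a) The maps $F^\pm$ are monotone on $\{V:\|V\|\le5\beta\}$.*

*(b) If $\|Q\|\le3\beta$, then*
$$F^+\mathcal MQ\le\phi^+(Q^*)+\gamma c^+(Q),\qquad F^-\mathcal MQ\ge\phi^-(Q^*)-\gamma c^-(Q).$$

*Proof.* (a) On this convex set, the derivative of $F^\pm V(z)$ with respect to $V(y)$ is
$$\gamma P(y|z)\Big[1\pm\frac{4\lambda\gamma}\beta\big(V(y)-PV(z)\big)\Big]\ge\gamma P(y|z)(1-40\lambda)\ge0.$$

(b) Write $\phi=\phi^+$ and $c=c^+(Q)$, so that $|c|\le4\beta$. Fix a state $x$ and put $v=V^*(x)$. By concavity of $\phi$,
$$Q\le\phi(Q^*)+c\le\phi(v)+\phi'(v)(Q^*-v)+c.$$
Since $\phi'(v)>0$, Assumption 1 gives $\mathcal MQ(x)\le\phi(v)+c$. This holds for every $x$, so part (a) yields
$$F^+\mathcal MQ\le F^+\big(\phi(V^*)+c\big)=Q^*+\gamma c+4\lambda\gamma P\psi(V^*)+\frac{2\lambda\gamma^2}\beta\mathrm{Var}(\phi(V^*)).$$

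Now $P\psi(V^*)=\psi(PV^*)-\mathrm{Var}(V^*)/\beta$. Also, $\phi$ is $(1+8\lambda)$-Lipschitz on $[-\beta,\beta]$, so $\mathrm{Var}(\phi(V^*))\le2\mathrm{Var}(V^*)$. The two variance terms therefore have a nonpositive sum.

Finally, $Q^*=(1-\gamma)\beta r+\gamma PV^*$ and $\psi(\beta r)\ge0$. Concavity of $\psi$ gives $\gamma\psi(PV^*)\le\psi(Q^*)$, which proves the first inequality.

For the second, apply the first to $-Q$ in the problem with rewards $-r$ and operator $Q\mapsto-\mathcal M(-Q)$. That problem satisfies Assumption 1 and has fixed point $-Q^*$. ∎

Call a block *good* if
$$F^-\mathcal MQ_k-19\lambda\le G_k\le F^+\mathcal MQ_k+19\lambda\qquad\text{for all }N<k\le2N.\tag{6}$$

**Lemma 2 (Tracking).** *Let Assumption 1 hold, with $Ns\le\sqrt\beta$ and $N\ge\beta\ell/\lambda^2$. Consider a block that computes (1), keeps its iterate fixed in the first $N$ rounds, and moves it by at most $s$ in norm after each later round. Suppose that all its iterates have norm at most $3\beta$. Then, conditionally on the past, the block is good with probability at least $1-2ne^{-\ell}$.*

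*Proof.* Let $\mathcal F_j$ be the history through round $j$ of the block, so that $Q_j$ is $\mathcal F_{j-1}$-measurable. Put
$$Y_j=\mathcal T_jQ_j+(j-1)(\mathcal T_jQ_j-\mathcal T_jQ_{j-1}),\qquad\xi_j=Y_j-\mathbb E[Y_j|\mathcal F_{j-1}].$$
By (1), $kG_k=\sum_{j\le k}Y_j$. The conditional means telescope to $k\mathcal TQ_k$, so
$$G_k-\mathcal TQ_k=\frac1k\sum_{j\le k}\xi_j.$$

Fix a coordinate $z$, and let $\sigma(Q)=\gamma\sqrt{\mathrm{Var}(\mathcal MQ)(z)}$. The second term of $Y_j$ is at most $2Ns\le2\sqrt\beta$ in absolute value. Thus $|\xi_j|\le10\beta$, and the conditional standard deviation $\sigma_j$ of $\xi_j$ is at most $\sigma(Q_j)+2\sqrt\beta$.

The function $\sigma$ is 1-Lipschitz, and any two iterates of the block are within $\sqrt\beta$ of each other. Hence, on every sample path and for all $j,k$,
$$\sigma_j^2\le\big(\sigma(Q_k)+3\sqrt\beta\big)^2\le2\sigma(Q_k)^2+18\beta.\tag{7}$$

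Let $\eta=\lambda/\beta$, so that $|\eta\xi_j|\le1$. Because $e^t\le1+t+t^2$ for $|t|\le1$, both processes
$$\exp\Big(\pm\eta\sum_{j\le k}\xi_j-\eta^2\sum_{j\le k}\sigma_j^2\Big)$$
are nonnegative supermartingales starting from 1. Each ever exceeds $e^\ell$ with probability at most $e^{-\ell}$. Outside these two events, (7) gives, for all $k>N$,
$$|G_k-\mathcal TQ_k|(z)\le\frac{2\lambda}\beta\sigma(Q_k)^2+18\lambda+\frac{\beta\ell}{\lambda N}\le\frac{2\lambda}\beta\sigma(Q_k)^2+19\lambda.$$
A union bound over $z$ proves (6). ∎

We do not require every block to be good. Clipping limits the damage of a bad block, and this is why (4) contains no logarithm of $\beta$.

**Lemma 3 (Halving).** *Let Assumption 1 hold. If phase $i$ starts within $D$ of $Q^*$, then it ends within $D/2$ of $Q^*$ with conditional probability at least $1-\delta_i$.*

*Proof.* The phase makes $BN$ moves of size at most $s$, and $BNs=D$. All its iterates therefore have norm at most $\beta+2D\le3\beta$. By Lemma 2 and (3), each block is bad with conditional probability at most $p=2^{-8}\delta_i^{8/B}$. The probability of at least $B/8$ bad blocks is thus at most $2^Bp^{B/8}=\delta_i$. Assume that there are fewer.

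Any move changes $c^+$ by at most $s$, and $s\le\sqrt\beta/N\le\lambda$. Consider a move in a good block with $c=c^+(Q_k)\ge20\lambda\beta$. By (6) and Lemma 1,
$$G_k\le\phi^+(Q^*)+c-c/\beta+19\lambda\le\phi^+(Q^*)+c-s.$$
Since $Q_{k+1}\le\max(Q_k-s,G_k)$, we get $c^+(Q_{k+1})\le c-s$. The same argument applies to $c^-$, using $Q_{k+1}\ge\min(Q_k+s,G_k)$. Thus every move in a good block satisfies
$$c^\pm(Q_k)\ge20\lambda\beta\quad\Longrightarrow\quad c^\pm(Q_{k+1})\le c^\pm(Q_k)-s.\tag{8}$$

Fix either sign. Initially $c^\pm\le D$. If it never fell below $20\lambda\beta=2D/7$, its final value would be at most $D-7D/8+D/8=D/4$, a contradiction.

After the last time it is below $20\lambda\beta$, it can rise by $s$ in one move, and thereafter only in bad blocks. Its final value is therefore at most $20\lambda\beta+s+D/8$. By (5), the final error is at most $25\lambda\beta+D/8<D/2$. ∎

**Proof of Theorem 1.** The initial error is at most $\beta$, and $\sum_i\delta_i\le\delta$. By Lemma 3, the final error is at most $2^{-I}\beta\le\epsilon$ with probability at least $1-\delta$.

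Since $B\le1+D/\sqrt\beta$, phase $i$ uses
$$2NB\le C\Big(\frac{\beta^3}{D^2}\Big[\log\frac{2n}\delta+I-i\Big]+\frac{\beta^{5/2}}D\log2n\Big)$$
rounds. In that phase $D>2^{I-1-i}\epsilon$. Summing over $i$ gives (4). ∎

The next proof uses increasing iterates to certify a strategy, an idea from [3, 8].

**Proof of Theorem 2.** Run CSQL with inputs $(\epsilon,\delta/2)$, and assume that it succeeds. Take the parameters (3) with $D=\epsilon$, but with $\ell=\log(12nB/\delta)$. Starting from $\widehat Q-2D$, run $3B$ blocks in which the increment in (2) is projected onto $[0,s]$. Call the result $Q$. Return a strategy $\pi$ with $\mathcal M^\pi Q=\mathcal MQ$, found by solving the matrix game at each state.

The starting point lies between $Q^*-3D$ and $Q^*-D$. All iterates lie between $Q^*-3D$ and $Q^*+2D$, so Lemma 2 applies. With probability at least $1-\delta/2$, all $3B$ blocks are good.

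On this event (8) still holds for $c^-$, which starts at most at $3D$ and never increases. There are $3D/s$ moves, so $c^-(Q)<20\lambda\beta$. It follows that
$$Q\ge Q^*-24\lambda\beta>Q^*-D.\tag{9}$$

In particular, every coordinate $z$ has risen at least once. Let $k$ be the round of its last rise. As $Q_k\le Q$, (6) and Lemma 1(a) give
$$Q(z)\le G_k(z)\le F^+\mathcal MQ_k(z)+19\lambda\le F^+\mathcal M^\pi Q(z)+19\lambda.$$

Apply Lemma 1(b) to the problem with operator $\mathcal M^\pi$. For $c=\max_z(Q-\phi^+(Q^\pi))(z)$, it gives $c\le\gamma c+19\lambda$. Hence $c\le19\lambda\beta$ and $Q\le Q^\pi+23\lambda\beta$. Together with (9),
$$V^\pi\ge\mathcal M^\pi Q-23\lambda\beta=\mathcal MQ-23\lambda\beta\ge V^*-47\lambda\beta\ge V^*-\epsilon.$$
The extra phase uses $6NB$ rounds, which is within the stated bound. ∎

The last proof builds a chain of stages, in which the samples of a stage are uninformative until the previous stage has been learned. Chains of this kind are familiar from lower bounds in stochastic optimization [13]. Here each link costs order $\sqrt\beta$ in signal amplitude, which leaves room for about $\epsilon/\sqrt\beta$ stages.

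**Proof of Theorem 3.** We take $\beta_0$ large enough for the elementary estimates below.

*Step 1: value profiles.* Put
$$\rho=\frac{5\epsilon}\beta\le10^{-3},\quad K=\Big\lceil\frac{\rho\sqrt\beta}4\Big\rceil,\quad h=\lceil\sqrt\beta\rceil,\quad\omega=\frac{2\pi}h,\quad m=\lceil n^{1/5}\rceil.$$
For a function $f$ on the cycle $\mathbb Z_h$, let $Af(p)=\frac12(f(p+1)+f(p-1))$. Let $\kappa=1/(1-\gamma\cos2\omega)$, which is at most $\beta/2$. Define $u(p)=\beta-\kappa\cos(2\omega p)$. Then
$$u\ge\beta/2,\qquad(u-\gamma Au)(p)=2\sin^2(\omega p).$$

For $1\le j\le K$, set $\rho_j=\rho+4(K-j)/\sqrt\beta\in[\rho,2\rho]$ and
$$v_j^0(p)=\frac\beta{100}\cos(\omega p)+j\sqrt\beta,\qquad v_j^1=v_j^0+\rho_ju,\qquad r_j=v_j^0-\gamma Av_j^0.$$
We have $|r_j|\le(1+2\pi^2)/100+K/\sqrt\beta\le1$.

Both profiles change by at most $\sqrt\beta$ between neighboring positions. For $j\ge2$ we also have $v_j^0=v_{j-1}^0+\sqrt\beta$ and $v_j^1\le v_{j-1}^1-\sqrt\beta$. Consequently
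$$v_{j-1}^0(p)\le v_j^0(p\pm1)\le v_j^1(p\pm1)\le v_{j-1}^1(p).\tag{10}$$

A direct calculation gives
$$\tfrac12\big(v_j^1(p+1)-v_j^1(p-1)\big)=-g_j(p)\sin\omega\,\sin(\omega p),$$
where $g_j(p)=\beta/100-4\rho_j\kappa\cos\omega\,\cos(\omega p)\ge0.006\beta$. Define
$$\theta_j(p)=-\frac{2\rho_j\sin(\omega p)}{\gamma g_j(p)\sin\omega}.$$
Since $\gamma\sin\omega\ge4/\sqrt\beta$, we have $|\theta_j(p)|\le\theta_0:=200\rho/\sqrt\beta\le1$. By construction,
$$r_j+\gamma Av_j^1\le v_j^1,\qquad r_j(p)+\gamma\sum_\pm\frac{1\pm\theta_j(p)}2\,v_j^1(p\pm1)=v_j^1(p).\tag{11}$$

*Step 2: a random instance.* The decisions are the tuples $(j,i,p,a)$ with $j\le K$, $i\le m$, $p\in\mathbb Z_h$ and $a\le m^3$. There are $Khm^4\le n$ of them. We add decisions with reward zero to reach exactly $n$. These lead to one extra state, at which $\mathcal M$ returns one of the added coordinates. The other states are the tuples $(j,i,p,\pm)$. We call $j$ the stage.

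Draw independent fair bits $b_{ji}$ and independent uniform indices $a_{jip}\le m^3$, and write $b_j=(b_{ji})_{i\le m}$. Decision $(j,i,p,a)$ has reward $r_j(p)$ and leads to $(j,i,p,\pm)$ with probabilities $(1\pm\theta)/2$. Here $\theta=\theta_j(p)$ if $b_{ji}=1$ and $a=a_{jip}$, and $\theta=0$ otherwise.

For a vector $Q$, write $\bar Q(j,i,p)=\max_aQ(j,i,p,a)$ and
$$\mathrm{lo}_j(p)=\max_{i:\,b_{ji}=0}\bar Q(j,i,p),\qquad\mathrm{hi}_j(p)=\min_{i:\,b_{ji}=1}\bar Q(j,i,p).$$
An empty maximum and $\mathrm{lo}_0$ equal $-\infty$. An empty minimum and $\mathrm{hi}_0$ equal $+\infty$. Define
$$\mathcal MQ(j,i,p,\pm)=\max\Big\{\mathrm{lo}_{j-1}(p),\ \min\big\{\mathrm{hi}_{j-1}(p),\ \bar Q(j,i,p\pm1)\big\}\Big\}.\tag{12}$$
This operator is finite and is built from maxima and minima of coordinates, so Assumption 1 holds.

To identify $Q^*$, let $Q(j,i,p,a)=r_j(p)+\gamma\,\mathbb E\,v_j^{b_{ji}}(p\pm1)$, with the sign drawn from that decision's distribution. By (11) and the definition of $r_j$, we have $\bar Q(j,i,p)=v_j^{b_{ji}}(p)$. By (10), the right side of (12) then equals $v_j^{b_{ji}}(p\pm1)$. Hence $Q=Q^*$.

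Since $v_K^1-v_K^0\ge\rho\beta/2>2\epsilon$, any $\epsilon$-accurate estimate of $Q^*$ can be decoded to give $b_K$.

*Step 3: a short window reveals little.* Let $t=\lfloor\theta_0^{-2}\log m\rfloor$. Fix $b_j$, and consider the signs sampled in stage $j$ during $t$ given rounds. We compare their law, averaged over the indices $a_{jip}$, with that of independent fair signs.

The likelihood ratio is a product over the cells $(i,p)$ with $b_{ji}=1$. Each factor is an average of $m^3$ terms. Under fair signs these terms are independent, have mean 1, and have second moment at most $(1+\theta_0^2)^t\le m$. The full ratio therefore has second moment at most $(1+m^{-2})^{mh}\le e^{h/m}$. So the two laws are within total variation distance $\sqrt{h/m}$, for every value of $b_j$.

*Step 4: the stages must be learned in order.* Suppose that $T\le Kt$. Say that a query *separates* $b_j$ if $\mathrm{hi}_j(p)>\mathrm{lo}_j(p)$ for some $p$. In that case the ones of $b_j$ are exactly the indices $i$ at which $\bar Q(j,i,p)$ exceeds some threshold. A fixed query therefore separates at most $h(m+1)$ bit vectors. If a query does not separate $b_j$, then (12) equals $\mathrm{lo}_j(p)$ at every state $(j+1,i,p,\pm)$.

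Consider a modified interaction with the same randomness. For each $j<K$, during rounds $1,\dots,jt$, all replies use $\mathrm{lo}_j(p)$ in place of (12) in stage $j+1$. If that value is infinite, they use $0$. Define the following events in the modified interaction:

- for $j<K$, $E_j$ is the event that some query in the first $jt$ rounds separates $b_j$;
- $E_K$ is the event that the decoded output equals $b_K$.

Outside $E_1\cup\dots\cup E_{K-1}$, the two interactions coincide. The algorithm's success probability is therefore at most $\sum_j\mathbb P(E_j)$.

Fix $j$. Through round $jt$, the modified interaction depends on the hidden variables of stage $j$ in only two ways. The first is through the signs of stage $j$ in rounds $(j-1)t+1,\dots,jt$. The second, present only when $j<K$, is through the values $\mathrm{lo}_j(p)$.

By Step 3, replacing those signs by independent fair signs changes $\mathbb P(E_j)$ by at most $\sqrt{h/m}$. After this replacement, condition on these signs, on the algorithm's randomness, and on the hidden variables and signs of all other stages. The vector $b_j$ remains uniform.

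If $j=K$, the output is now fixed, and it decodes to $b_K$ with probability at most $2^{-m}$.

If $j<K$, the reply to a query is determined by naming, for each $p$, an index that attains $\mathrm{lo}_j(p)$, or by saying that there is none. There are thus at most $(m+1)^{hqT}$ possible sequences of queries. Together they separate at most $hqT(m+1)^{hqT+1}$ bit vectors. Hence
$$\sum_j\mathbb P(E_j)\le K\sqrt{h/m}+2^{-m}+(K-1)\,hqT\,(m+1)^{hqT+1}2^{-m}.\tag{13}$$

Recall that $m\ge(q\beta)^5$ and $K,h\le\beta$. The last term of (13) vanishes if $K=1$. If $K\ge2$, then $\theta_0>1/\beta$, so $T\le\beta^3\log m$ and $hqT\le m^{4/5}\log m$. In both cases, (13) is less than $1/2$ once $\beta_0$ is large.

A correct algorithm must therefore have $T>Kt$. By the definitions of $K$ and $t$,
$$T\ge\max\Big\{1,\frac{\rho\sqrt\beta}4\Big\}\frac{\log m}{2\theta_0^2}=\Omega\Big(\Big[\frac{\beta^3}{\epsilon^2}+\frac{\beta^{5/2}}\epsilon\Big]\log n\Big).\tag{14}$$

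*Step 5: the confidence term.* This is the usual two-point argument, as in [2]. Take a state with a single decision of reward 1. It moves to an absorbing state of reward zero with probability $p$, and otherwise stays. Pad the problem to $n$ decisions as before.

Compare $p_0=(1-\gamma)/\gamma$ with $p_1=(1+13\epsilon/\beta)p_0$. The two values are $\beta/2$ and $\beta/(2+13\epsilon/\beta)$, which differ by more than $2\epsilon$. The Kullback–Leibler divergence per round is at most
$$d=\frac{(p_1-p_0)^2}{p_0(1-p_0)}=O(\epsilon^2/\beta^3).$$
By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $\frac12e^{-Td}$. So $Td\ge\log(1/(4\delta))$. Combining this with (14) proves the theorem. ∎

## 5 Conclusions and Future Work

Clipping and restarting the SQL estimator improves the main bound of [1] by a factor of order $\sqrt\beta$ wherever that bound is nontrivial. The method keeps linear space and two operator evaluations per round. Its guarantee extends to zero-sum games, and it is optimal up to constants for black-box algorithms under Assumption 1 in the regime of Theorem 3.

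Two questions remain open. The first is whether the term $\beta^{5/2}/\epsilon$ is also necessary for ordinary turn-based games, when the learner sees the sampled states but has only $\tilde O(n)$ memory. The second is whether the same rate can be reached without taking $\delta$ and the target accuracy as inputs, which SQL does not need.

## References

[1] M. G. Azar, R. Munos, M. Ghavamzadeh and H. J. Kappen. Speedy Q-learning. *NIPS*, 2011.

[2] M. G. Azar, R. Munos and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91(3):325–349, 2013.

[3] A. Sidford, M. Wang, X. Wu, L. F. Yang and Y. Ye. Near-optimal time and sample complexities for solving discounted Markov decision process with a generative model. arXiv:1806.01492, 2018.

[4] M. J. Wainwright. Variance-reduced Q-learning is minimax optimal. arXiv:1906.04697, 2019.

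[5] Y. Jin, I. Karmarkar, A. Sidford and J. Wang. Truncated variance reduced value iteration. arXiv:2405.12952, 2024.

[6] Z. Chen, C. Lu and Z. Zhang. Optimal model-free sample complexity for time-homogeneous MDPs. arXiv:2612.20059, 2026.

[7] M. Zurek and Y. Chen. Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.

[8] A. Sidford, M. Wang, L. F. Yang and Y. Ye. Solving discounted stochastic two-player games with near-optimal time and sample complexity. *AISTATS*, 2020.

[9] K. Zhang, S. M. Kakade, T. Başar and L. F. Yang. Model-based multi-agent RL in zero-sum Markov games with near-optimal sample complexity. *NeurIPS*, 2020.

[10] M. L. Littman and C. Szepesvári. A generalized reinforcement-learning model: Convergence and applications. *ICML*, 1996.

[11] L. M. Nguyen, J. Liu, K. Scheinberg and M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.

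[12] W. Mou, K. Khamaru, M. J. Wainwright, P. L. Bartlett and M. I. Jordan. Optimal variance-reduced stochastic approximation in Banach spaces. arXiv preprint, 2022.

[13] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199:165–214, 2023.
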